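# Neural networks with connections of logarithmic order and no spurious states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a Hebbian network of $N$ Ising neurons that extends the Truncated model of Arenzon and de Almeida, and we find all its states that are stable under single flips. For $P=\alpha N\le e^{cN}$ independent unbiased patterns, connections of order $O(\log(2+\alpha))$ suffice, with high probability, for the stable states to be exactly the patterns and their inverses. At any fixed load, a finite order therefore removes all mixture and spin glass states at zero temperature. For large $N$, order $O(\log(N+P))$ does the same for every set of at most $e^{cN}$ patterns with mutual overlaps in $[-1/10,1/10]$. In both cases steepest descent reaches a memory in polynomially many flips from every initial state. The logarithm is necessary in the worst case. Along an infinite sequence of sizes and loads, we construct nearly orthogonal patterns for which the least degree of a symmetric polynomial in the overlaps with no spurious state is $\Theta(\log\alpha)$.

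## 1. INTRODUCTION

Connections among several neurons greatly increase the number of patterns that a network can stabilize [1–3]. They do not, by themselves, cure the other defect of the Hopfield model [4], which is that learning also stabilizes states that were never taught. With pairwise connections these include mixtures of a few patterns [5] and exponentially many other metastable states [6,7]. Gayrard proved that mixtures remain stable in the monomial model of any fixed order $p\ge3$, for up to a constant times $N^{p-1}/\log N$ random patterns [8, Theorem 1.6]. Convergence theorems for these models accordingly assume that the initial state is already in the basin of a pattern [3,9].

A different route was opened by de Almeida and Iglesias [10], whose energy is a product of distances to all the patterns. Its expansion contains *mixed memory terms*, which are products of overlaps with different patterns, but its order grows linearly with their number. Arenzon and de Almeida [11] cut this expansion at fourth order. Their replica calculation and simulations indicate that the spin glass states of this Truncated model disappear above a certain load. This raises a precise question: can mixed memory terms of finite order remove *every* spurious state of an extensively loaded network, and how must the order grow with the load?

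The closest positive results that we know concern continuous variables. Quartic mixed terms exclude spurious minima in Haken's synergetic computer [12] and in orthogonal tensor decomposition [13]. Both require linearly independent patterns. The Coulomb memory [14] excludes them by a maximum principle, with an energy that is not polynomial. We borrow the competition between patterns from [11,12], and the use of a Laplacian to exclude minima from [14]. On the cube there is an additional difficulty: the microscopic overlaps with extensively many patterns can trap the dynamics in states that resemble no pattern.

We show that an order logarithmic in the load overcomes this difficulty for random patterns, and for all patterns satisfying three deterministic conditions. Within that class, and for energies that are symmetric polynomials in the overlaps, the logarithm cannot be improved.

Section 2 defines the models and states the results. Section 3 determines the stable states and the basins. Section 4 proves the lower bound on the order, and section 5 contains the conclusions.

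## 2. THE MODELS

### 2.1 Symmetric Models

The states are the vectors $S\in\{\pm1\}^N$, the patterns are $\xi^1,\dots,\xi^P\in\{\pm1\}^N$, and the load is $\alpha=P/N$. The overlaps

$$m_\mu(S)=\frac1N\sum_{i=1}^N\xi_i^\mu S_i$$

are also used for $S\in[-1,1]^N$. The *memories* are the states $\pm\xi^\mu$. As in the simulations of [11], a neuron flips only when this lowers the energy. A state is *stable* if no single flip does so, and *spurious* if it is stable and is not a memory. The letters $C,c$ denote positive absolute constants, which may change from line to line.

A *symmetric model of order $d$* is an energy that is a symmetric polynomial of degree $d$ in $m_1,\dots,m_P$. Examples are the Hopfield model, its polynomial generalizations, the product energy $N\prod_\mu(1-m_\mu^2)$, and the Truncated model

$$E=\frac N2\Big[-\sum_\mu m_\mu^2+\varepsilon\sum_{\mu<\nu}m_\mu^2m_\nu^2\Big].\tag{1}$$

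### 2.2 The Model of Order $4k$

For an integer $k\ge1$ and a number $\Lambda>0$, let

$$E=\frac N2\Big[-\sum_\mu\Big(\frac\Lambda N+m_\mu^2\Big)^{2k-1}+\varepsilon\sum_{\mu<\nu}m_\mu^{2k}m_\nu^{2k}\Big],\qquad \varepsilon=e^{2\Lambda/3}.\tag{2}$$

For $k=1$ this is (1) up to an additive constant. Learning is incremental, as in [11]. The first sum consists of Hebb couplings. In the second, a new pattern contributes its own Hebb term of order $2k$ times the Hebb coupling of order $2k$ already stored.

Let $R\ge2$. We call the patterns *$R$-regular* if the following hold.

- **(R1)** $|m_\mu(\xi^\nu)|\le1/10$ for $\mu\ne\nu$.
- **(R2)** $\sum_\mu m_\mu(S)^2\le R$ for every state $S$.
- **(R3)** For every $v\in\mathbb R^P$ with $\|v\|_2\le1/R$ there is $\tau\in[-1,1]^N$ with $|m_\mu(\tau)-v_\mu|\le N^{-1/2}$ for all $\mu$.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Suppose that the patterns are $R$-regular and that*

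$$K\log(kR)\le\Lambda\le k/K,\qquad Kk^2\le\Lambda N.\tag{3}$$

*Then, for the energy (2):*

*(a) The stable states are exactly the $2P$ memories, and each is a strict local minimum.*

*(b) From any state, steepest descent reaches a memory in at most $CkN^2\log N$ flips. If the neuron to be updated is chosen uniformly at random, the same bound holds for the expected number of sweeps of $N$ updates.*

*(c) Suppose that the initial state satisfies*

$$m_\mu\ge e^{-\Lambda/15}+4\sqrt{k/N},\qquad |m_\nu|\le e^{-\Lambda/k}m_\mu\quad(\nu\ne\mu).$$

*Then every maximal sequence of flips that lower the energy ends at $\xi^\mu$.*

**Theorem 2.** *For $0<\rho\le1/K$ there is a constant $C_\rho$ with the following property. Let $\Lambda=\rho k$ and $k\le N/C_\rho$. Then (a), (b) and (c) hold*

*(i) for every set of patterns satisfying (R1), if $k\ge C_\rho\log(N+P)$;*

*(ii) with probability at least $1-Ce^{-cN}$ for independent uniform patterns, if $k\ge C_\rho\log(2+\alpha)$.*

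For random patterns at fixed $\alpha$, the order is thus independent of $N$. The mutual overlaps then tend to zero, so by (c) the network corrects any set of at most $(1/4-\rho)N$ errors. No network can improve on the fraction $1/4$, since two patterns are at distance about $N/2$.

**Theorem 3.** *There are absolute integers $A$ and $q_0$ with the following property. For integers $q\ge q_0$ and $1\le d\le q$, let*

$$N=2q^3(q+1)^3,\qquad \alpha=2^{Ad}.$$

*There are an $\alpha^3$-regular set of $\alpha N$ patterns and a state $S$, not a memory, such that every symmetric model of order at most $d$ takes the same value at $S$ and at all its $N$ neighbours. In particular, $S$ is spurious for all these models.*

For these patterns Theorem 1 provides a model of order $O(d)$ with no spurious state, so the least possible order is $\Theta(\log\alpha)$. This includes fixed loads with $N\to\infty$. Taking $d\ge\log N$ shows that the order $\log P$ in Theorem 2(i) is also optimal up to a constant.

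## 3. THE STABLE STATES

### 3.1 The Effect of a Random Flip

Until section 3.5 we assume the hypotheses of Theorem 1. We write $o(1)$ for a quantity that tends to zero as $K\to\infty$, uniformly in everything else. By (3),

$$\Lambda/k,\qquad k/N,\qquad k^2/(\Lambda N),\qquad (kR)^Ce^{-c\Lambda}$$

are all $o(1)$. Averaging (R2) over $S$ gives $P\le RN$.

Put $x_\mu=\sqrt N\,m_\mu$, $y_\mu=\Lambda+x_\mu^2$ and $\gamma=\varepsilon/N$, and let

$$g(x)=(\Lambda+x^2)^{2k-1},\qquad w_{\mu\nu}=\gamma x_\mu^{2k}x_\nu^{2k}.$$

We write $g_\mu,g'_\mu,g''_\mu$ for the values at $x_\mu$. Lowering $E$ is the same as raising

$$H=-2N^{2k-2}E=G-W,\qquad G=\sum_\mu g_\mu,\qquad W=\sum_{\mu<\nu}w_{\mu\nu}.$$

**Proposition 4.** *If $S$ is not a memory, some flip raises $H$ by at least $c(G+W)/N^2$.*

The idea is as follows. A uniformly random flip acts on a function of one overlap roughly as $f\mapsto f''-xf'$. On average it raises $g$ when $x^2<4k$, and it lowers a factor $x^{2k}$ of $W$ when $x^2>2k$. These two ranges overlap, and $\varepsilon$ is chosen so that the mixed terms become important inside the common part. The patterns that still resist are handled by biasing the choice of the neuron.

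Fix $S$. Changing the signs of patterns affects neither $E$ nor regularity, so we assume that all $x_\mu\ge0$. Flipping neuron $i$ sends $x$ to $x-h\eta$, where $h=2/\sqrt N$ and $\eta_\mu=S_i\xi^\mu_i$.

Given a *target* $\tau\in[-1,1]^N$ different from $S$, choose $i$ with probability $(1-S_i\tau_i)/(NZ)$, where $Z=1-N^{-1}\sum_iS_i\tau_i$. Denote this average by $\langle\cdot\rangle$. Then

$$b_\mu:=\sqrt N\langle\eta_\mu\rangle=\frac{x_\mu-\sqrt N\,m_\mu(\tau)}Z,\qquad
\langle\eta_\mu\eta_\nu\rangle=\frac{m_\mu(\xi^\nu)-N^{-1}\sum_iS_i\tau_i\xi_i^\mu\xi_i^\nu}Z.\tag{4}$$

Define $DF=\frac N2\langle F(x-h\eta)-F(x)\rangle$. To prove the proposition it suffices to find a target for which

$$DH\ge c(G+W)/N.\tag{5}$$

With $y=\Lambda+x^2$ we have

$$g'=(4k-2)xy^{2k-2},\qquad g''=(4k-2)y^{2k-3}\big(\Lambda+(4k-3)x^2\big).$$

For $0\le x\le\sqrt N$ these formulas give

$$\begin{aligned}
&g''\ge y^{2k-2}\ge g/(2N),\qquad xg'\le4kg,\\
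&xg''=(4+o(1))kg',\qquad g\le xg' &&\text{if }x^2\ge k,\\
&xg'\le(5/8+o(1))g'',\qquad g'\le g'' &&\text{if }x^2\le5k/2.
\end{aligned}\tag{6}$$

**Lemma 5.** *For every target,*

$$Dg_\mu\ge-b_\mu g'_\mu+(1-o(1))g''_\mu.\tag{7}$$

*If $x_\mu^2,x_\nu^2\ge k$ and $\langle\eta_\mu\eta_\nu\rangle\le\delta$ with $\delta\ge0$, then*

$$Dw_{\mu\nu}\le2kw_{\mu\nu}\Big[-\frac{b_\mu}{x_\mu}-\frac{b_\nu}{x_\nu}+2k(1+\delta+o(1))\Big(\frac1{x_\mu^2}+\frac1{x_\nu^2}\Big)\Big].\tag{8}$$

*If $X_\mu\ge\max(x_\mu,\sqrt{\Lambda/2})$, and likewise for $\nu$, then*

$$w_{\mu\nu}+|Dw_{\mu\nu}|\le Ck^2\gamma X_\mu^{2k}X_\nu^{2k}\Big(1+\frac{|b_\mu|}{X_\mu}+\frac{|b_\nu|}{X_\nu}\Big).\tag{9}$$

*Proof.* By Taylor's formula, $DF$ equals $-\sum_\mu b_\mu\partial_\mu F$ plus an average of the second derivative of $F$ in the direction $\eta$, taken along the segment from $x$ to $x-h\eta$. Note that $kh/\sqrt\Lambda=o(1)$.

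On the whole real line $|(\log g'')'|\le4k/\sqrt\Lambda$. Hence $g''$ changes by a factor $1+o(1)$ along the segment, which proves (7).

The second derivative of $w_{\mu\nu}$ in the direction $\eta$ is

$$\gamma\Big[2k(2k-1)\big(x_\mu^{2k-2}x_\nu^{2k}+x_\mu^{2k}x_\nu^{2k-2}\big)+8k^2\eta_\mu\eta_\nu x_\mu^{2k-1}x_\nu^{2k-1}\Big].$$

If $x_\mu^2,x_\nu^2\ge k$, each monomial changes by a factor $1+o(1)$ along the segment. Then (8) follows from $2/(x_\mu x_\nu)\le x_\mu^{-2}+x_\nu^{-2}$. For (9), bound each monomial using $X\ge1$ and $(X+h)^{2k}\le2X^{2k}$. ∎

Let $B=\{\mu:x_\mu^2\ge5k/2\}$. For $\mu\in B$ put

$$W_\mu=\sum_{\nu\in B\setminus\{\mu\}}w_{\mu\nu},\qquad t_\mu=g'_\mu-\frac{2kW_\mu}{x_\mu}.$$

The patterns that need a bias are those in

$$T=\{\mu:\ x_\mu^2\ge7k/2,\ t_\mu>0\}.$$

For $\mu\in T$ we have $2kW_\mu<x_\mu g'_\mu\le4ke^{4\Lambda/7}x_\mu^{4k-2}$. Since $\varepsilon=e^{2\Lambda/3}$, this gives

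$$m_\mu^2\sum_{\nu\in B\setminus\{\mu\}}(x_\nu/x_\mu)^{2k}\le2e^{-2\Lambda/21}.\tag{10}$$

If $|T|\ge2$, apply (10) to the element of $T$ with the smallest overlap. This gives $\sum_{\mu\in T}m_\mu^2\le4e^{-2\Lambda/21}\le e^{-2\Lambda/25}$. Thus either

$$\sum_{\mu\in T}m_\mu^2\le e^{-2\Lambda/25},\tag{11}$$

or $T$ consists of one pattern, whose overlap exceeds $e^{-\Lambda/25}$. We treat the two cases in turn.

### 3.2 States with No Leading Pattern

Assume (11), and let $\lambda=2Re^{-\Lambda/25}=o(1)$. Apply (R3) with $v_\mu=2m_\mu/\lambda$ on $T$ and $v_\mu=0$ elsewhere. Take $\lambda$ times the resulting vector as the target. By (4), $Z=1+o(1)$, $\langle\eta_\mu\eta_\nu\rangle\le1/10+o(1)$ for $\mu\neq\nu$, and

$$Zb_\mu=-x_\mu+o(1)\quad(\mu\in T),\qquad Zb_\mu=x_\mu+o(1)\quad(\mu\notin T).$$

We divide the terms of $H$ into three groups.

*Terms $g_\mu$ with $\mu\notin B$.* By (6) and (7), $Dg_\mu\ge g''_\mu/3$.

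*Pairs with a member outside $B$.* Label the pair so that $x_\nu\le x_\mu$, and hence $\nu\notin B$. Use (9) with $X=\max(x,\sqrt{\Lambda/2})$, for which $|b|\le2X$. We claim that

$$X_\mu^{2k}X_\nu^{2k}\le9k^2e^{-3\Lambda/4}y_\mu^{2k-2}.\tag{12}$$

If $x_\mu^2\le5k/2$, then $X_\nu^2\le X_\mu^2\le y_\mu/(1+2\Lambda/(5k))$ and $y_\mu\le3k$, which gives (12). For larger $x_\mu$, use $X_\nu^2\le5k/2$ and the fact that $x^{2k}/y^{2k-2}$ decreases for $x^2\ge5k/2$. This reduces (12) to the case $x_\mu^2=x_\nu^2=5k/2$.

Each $\mu$ belongs to at most $RN$ pairs. By (6), (9) and (12), the sum of $w_{\mu\nu}+|Dw_{\mu\nu}|$ over this group is therefore at most

$$Ck^4Re^{-\Lambda/12}\sum_\mu g''_\mu=o(1)\sum_\mu g''_\mu.\tag{13}$$

*Terms with all indices in $B$.* Apply (7) and (8), and collect the terms belonging to each index. The contribution to $DH$ is at least $\sum_{\mu\in B}I_\mu$, where

$$I_\mu=-b_\mu t_\mu+(1-o(1))g''_\mu-4.44\,k^2W_\mu/x_\mu^2.$$

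Substituting $2kW_\mu/x_\mu=g'_\mu-t_\mu$ and using (6), we get

$$I_\mu\ge1.75\,\frac{kg'_\mu}{x_\mu}-t_\mu\Big(b_\mu-2.22\,\frac k{x_\mu}\Big).$$

There are three possibilities.

- If $\mu\in T$, then $t_\mu>0$ and the bracket is negative.
- If $t_\mu>0$ and $\mu\notin T$, then $x_\mu^2<7k/2$. The bracket is at most $1.3k/x_\mu$, and $t_\mu\le g'_\mu$.
- If $t_\mu\le0$, the bracket is at least $x_\mu/10$, because $x_\mu^2\ge5k/2$.

In every case $I_\mu\ge(g''_\mu+x_\mu t_\mu^-)/10$, where $t^-=\max(-t,0)$.

Adding the three groups gives

$$DH\ge\frac1{20}\sum_\mu g''_\mu+\frac1{10}\sum_{\mu\in B}x_\mu t_\mu^-.$$

By (6), $G\le2N\sum_\mu g''_\mu$ and $2kW_\mu\le4kg_\mu+x_\mu t^-_\mu$. The rest of $W$ is bounded by (13). This proves (5).

### 3.3 States with a Leading Pattern

Now let $T=\{1\}$ and $m_1>e^{-\Lambda/25}$. Put

$$u=x_1g'_1,\qquad M=\{\nu\ne1:x_\nu\ge0.9x_1\}.$$

Then $M\subset B$. From $t_1>0$, from (10) and from $S\ne\xi^1$ we obtain

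$$\begin{gathered}
x_1^2\ge7k/2,\qquad e^{-\Lambda/25}<m_1<1,\\
2k\sum_{\nu\in M}w_{1\nu}\le u,\qquad\sum_{\nu\in M}(x_\nu/x_1)^{2k}\le e^{-\Lambda/70}.
\end{gathered}\tag{14}$$

The rest of this subsection uses only (14) and regularity. Note that (14) makes $x_1$ the largest overlap.

Call the indices outside $M\cup\{1\}$ *minor*, and now set $X_\mu=\max(x_\mu,\sqrt k)$. A minor index has $X_\nu\le0.9x_1$, so (R2) gives

$$\sum_{\nu\text{ minor}}(X_\nu/x_1)^{2k-1}\le0.9^{2k-3}\,\frac{RN+kP}{x_1^2}\le0.9^{2k-3}\,2kRe^{2\Lambda/25}\le e^{-k/5}.\tag{15}$$

Take the target $\tau=\theta\xi^1$ with $\theta=\min(1,2m_1)$. Then $Z=1-\theta m_1$ and $\langle\eta_1\eta_\nu\rangle=(m_\nu(\xi^1)-\theta m_\nu)/Z$. If $m_1\le1/2$, then $Z\ge1/2$ and $b_1=-x_1/Z$. If $m_1>1/2$, then $b_1=-\sqrt N$, every $|b_\mu|$ is at most $\sqrt N\le2x_1$, and $\langle\eta_1\eta_\nu\rangle<0$ for $\nu\in M$. In both cases (4) and (R1) give

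$$b_1=-sx_1\ \text{ with } s\ge1,\qquad|b_\mu|\le6x_1\ \text{ for all }\mu,$$

$$b_\nu\ge0.77x_\nu\quad\text{and}\quad\langle\eta_1\eta_\nu\rangle\le0.2\qquad\text{for }\nu\in M.$$

Let $\kappa=k/x_1^2\le2/7$. By (6), (7), (8) and (14),

$$Dg_1\ge u(s+3.9\kappa),\qquad\sum_{\nu\in M}Dw_{1\nu}\le u(s-0.77+5.4\kappa).$$

These terms contribute at least $u(0.77-1.5\kappa)\ge u/3$ to $DH$. We check that the remaining terms cost only $o(1)u$.

By (6), $g'(x)/x^{2k}$ increases for $x^2\ge k$. Thus $g'_\nu\le g'(X_\nu)\le g'_1(X_\nu/x_1)^{2k}$. With (7), (14) and (15), this gives $\sum_{\nu\ne1}Dg_\nu\ge-o(1)u$. It also gives $G\le\sum_\mu X_\mu g'(X_\mu)\le2u$.

By (9) and (14), the sum of $w+|Dw|$ over the pairs inside $M$ is at most

$$Ck^2e^{-\Lambda/70}\sum_{\nu\in M}w_{1\nu}=o(1)u.$$

Since $\gamma x_1^{4k}\le\varepsilon u$, the same sum over the pairs with a minor member is at most

$$Ck^2\gamma x_1^{4k}\sum_\mu\Big(\frac{X_\mu}{x_1}\Big)^{2k-1}\sum_{\nu\text{ minor}}\Big(\frac{X_\nu}{x_1}\Big)^{2k-1}\le Ck^2\varepsilon e^{-k/5}u=o(1)u.$$

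Hence $DH\ge u/4$ and $G+W\le3u$. This proves (5) and completes the proof of Proposition 4. ∎

### 3.4 Convergence and Basins of Attraction

*Proof of Theorem 1.* (a) By Proposition 4, only memories can be stable. At a neighbour of $\xi^1$, (R1) gives $M=\emptyset$, so (14) holds. The target of section 3.3 is then $\xi^1$, and it selects the one wrong neuron with probability one. Correcting that neuron therefore raises $H$ strictly. The same applies to every memory.

(b) We have $G+W\ge\max(1,|H|)$. Away from the memories, the best flip therefore raises $\operatorname{arsinh}H$ by at least $c/N^2$. Since $|H|\le N^{Ck}$, this can happen at most $CkN^2\log N$ times. A random update selects the best neuron with probability $1/N$, and no update lowers $H$.

(c) Take $\mu=1$ and write $\ell=2k-1$. Let $x_0$ be the initial value of $x_1$. In the initial state, (R2) gives

$$\sum_{\nu\ne1}x_\nu^{2k}\le e^{-(2-2/k)\Lambda}RNx_0^{2k-2}\le e^{-\Lambda}Nx_0^{2k-2}\le x_0^{2k}.$$

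Hence $W\le2e^{-\Lambda/3}x_0^{2\ell}$ there, and $H\ge x_0^{2\ell}/2$ along the whole trajectory.

For any state let $x_*=\max_\mu|x_\mu|$. Call the state *contested* if $x_*^2<4k$, or if the two largest values of $|x_\mu|$ differ by at most $2h$. A flip from an uncontested state changes neither the index nor the sign of the largest overlap. By (a), it is therefore enough to show that $H<x_0^{2\ell}/2$ at every contested state.

The indices with $x_\mu^2<4k$ contribute at most $P(5k)^\ell$ to $G$. Suppose that a contested state has $x_*^2\ge4k$, and put $p=\sum_\mu x_\mu^{2k}$. The other indices contribute at most $e^{\Lambda/2}x_*^{2k-2}p$. The second largest term of $p$ is at least half of the largest, so $W\ge\gamma p^2/6$. With $Y=6Ne^{-\Lambda/6}$ we get

$$H\le P(5k)^\ell+e^{\Lambda/2}p\,\big(x_*^{2k-2}-p/Y\big).$$

The last term is positive only if $x_*^{2k}\le p<Yx_*^{2k-2}$, which forces $x_*^2<Y$. Every contested state thus satisfies

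$$H\le P(5k)^\ell+e^{\Lambda/2}Y^\ell.\tag{16}$$

By hypothesis, $x_0^2\ge Ne^{-2\Lambda/15}\ge2Y$ and $x_0^2\ge16k$. We also have $x_0^2\ge6kP^{1/\ell}$. Indeed, if $N\le e^k$, then $P^{1/\ell}\le2$. If $N>e^k$, then $P^{1/\ell}\le\sqrt N$ and $Ne^{-2\Lambda/15}\ge6k\sqrt N$. Each term of (16) is therefore less than $x_0^{2\ell}/4$. ∎

### 3.5 Random Patterns

Write $\xi_i=(\xi_i^\mu)_{\mu\le P}\in\mathbb R^P$. The vectors $v$ that admit a $\tau$ as in (R3) form a compact convex set. Computing its support function shows that (R3) is equivalent to

$$\frac1N\sum_i|a\cdot\xi_i|+\frac{\|a\|_1}{\sqrt N}\ge\frac1R\qquad\text{for all unit vectors }a\in\mathbb R^P.\tag{17}$$

The next lemma is an instance of Mendelson's small ball method [15]. We state it in a form that also serves in section 4.

**Lemma 6.** *Let $N/2\le n\le N$, and let $\zeta_1,\dots,\zeta_n$ be independent symmetric random vectors in $\mathbb R^P$. Suppose that, for every unit vector $a$ and every real $s$,*

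$$\mathbb Ee^{s\,a\cdot\zeta_i}\le e^{s^2},\qquad\mathbb E(a\cdot\zeta_i)^4\le12.$$

*Suppose also that $n^{-1}\sum_i\mathbb E(a\cdot\zeta_i)^2\ge1/2$ for unit vectors with $\|a\|_1\le\sqrt N/100$. Let $R\ge C_1(1+\alpha)$, where $C_1$ is a large absolute constant. Then, with probability at least $1-Ce^{-cN}$,*

$$\Big\|\frac1n\sum_is_i\zeta_i\Big\|_2^2\le48(1+\alpha)\quad\text{for all }(s_i)\in\{0,\pm1\}^n,\tag{18}$$

$$\frac1n\sum_i|a\cdot\zeta_i|+\frac{\|a\|_1}{\sqrt N}\ge\frac1R\quad\text{for all unit vectors }a.\tag{19}$$

*Proof.* The vector $V=n^{-1/2}\sum_is_i\zeta_i$ satisfies $\mathbb Ee^{a\cdot V}\le e^{\|a\|_2^2}$ for all $a\in\mathbb R^P$. Averaging over a Gaussian $a$ with covariance $I/4$ gives $\mathbb Ee^{\|V\|_2^2/8}\le2^{P/2}$. Hence $\|V\|_2^2>4P+24N$ has probability at most $e^{-3N}$, and a union bound proves (18).

For (19) we need only consider unit vectors with $\|a\|_1\le\sqrt N/R$. Let $\psi(z)=\min(|z|,1)$. Since $\psi(z)\ge z^2/12-z^4/576$, these vectors satisfy

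$$\frac1n\sum_i\mathbb E\psi(a\cdot\zeta_i)\ge\frac1{48}.$$

Let $U$ be the supremum, over the same vectors, of $n^{-1}\sum_i[\mathbb E\psi(a\cdot\zeta_i)-\psi(a\cdot\zeta_i)]$. Take $V$ with all $s_i=1$. Symmetrization and the contraction inequality for the 1-Lipschitz function $\psi$ [16, Chapter 11] give

$$\mathbb EU\le2n^{-1/2}\,\mathbb E\sup_a a\cdot V.$$

Now

$$a\cdot V\le\sqrt R\,\|a\|_1+\Big(\sum_\mu(|V_\mu|-\sqrt R)_+^2\Big)^{1/2}.$$

The tail bound $\mathbb P(|V_\mu|>z)\le2e^{-z^2/4}$ shows that each term of the last sum has mean at most $8e^{-R/4}$. Thus

$$\mathbb EU\le3R^{-1/2}+8\sqrt\alpha\,e^{-R/8}\le1/200.$$

Changing one $\zeta_i$ changes $U$ by at most $1/n$. By the bounded differences inequality [16, Chapter 6], $U\le1/100$ with probability at least $1-e^{-cN}$. Since $1/48-1/100\ge1/R$, this proves (19). ∎

*Proof of Theorem 2.* In case (i) take $R=N+P$. Then (R2) is trivial, and (R3) holds with $\tau=0$.

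In case (ii) take $R=C_1(1+\alpha)$. Lemma 6 with $\zeta_i=\xi_i$ gives (R2) and (R3). For large $C_\rho$ the bounds on $k$ force $P\le e^{N/1000}$. By Hoeffding's inequality, (R1) fails with probability at most $P^2e^{-N/200}$.

In both cases (3) holds when $C_\rho$ is large, and Theorem 1 applies. ∎

## 4. THE OPTIMAL ORDER

A symmetric model of order $d$ depends on the state only through the first $d$ power sums of the overlaps. We construct patterns for which no flip from $S=(1,\dots,1)$ changes any of these sums.

Let $N,q,d,\alpha$ be as in Theorem 3, with $A$ a large multiple of $4$ and $q_0$ large in terms of $A$. The constants $C$ below do not depend on $A$. Put $\sigma=\sqrt{dN}$, and let $\beta$ be the law of half the sum of $N$ independent uniform signs.

### 4.1 An Exact Quadrature

All measures here are signed measures with finite support in $\mathbb Z$. We call a measure *integral* if its masses are integers. We write $\phi\equiv\phi'$ if two measures agree on all polynomials of degree at most $d$, and we set

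$$\|\phi\|=\max_{0\le j\le d}|\phi(z^j)|/\sigma^j.$$

We need to match the moments of $\alpha\beta$ exactly, with masses obeying arithmetic constraints. This is a variant of the Hilbert–Kamke problem, for which we give a direct construction. The first lemma will correct the rounding errors.

**Lemma 7.** *There is a set $\Gamma$ of at most $Cd^2$ integers in $[0,\sigma]$ with the following property. Every integral measure $\phi$ satisfies $\phi\equiv\phi_q+\phi_{q+1}$, where $\phi_r$ is supported on $\Gamma\cap r\mathbb Z$ and has masses in $r^{-1}\mathbb Z$ of absolute value at most $C^d(1+\|\phi\|)$.*

*Proof.* Let $\Delta_r^j$ be the integral measure on $r\mathbb Z$ that computes the $j$-th forward difference at $0$ with step $r$. By Newton's interpolation formula, $\phi$ is equivalent to an integer combination of $\Delta_1^0,\dots,\Delta_1^d$. Also, $\Delta_r^j$ equals $r^j\Delta_1^j$ plus an integer combination of higher differences. Since $q^j$ and $(q+1)^j$ are coprime, elimination in the order $j=0,\dots,d$ gives integers $a_j,a_j'$ with

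$$\phi\equiv\sum_ja_j\Delta_q^j+\sum_ja_j'\Delta_{q+1}^j,\qquad0\le a'_j<q^j.$$

We have $\Delta_r^j(z^i)=0$ for $i<j$, and $|\Delta_r^j(z^i)|\le(dr)^i$ for $j\le i\le d$. As $dq(q+1)\le\sigma$, the second sum has norm at most $d+1$. The first then has norm at most $\|\phi\|+d+1$. It therefore suffices to treat an integral measure $\phi$ supported on $r\mathbb Z$, for $r\in\{q,q+1\}$.

Choose spacings $r=h_0<h_1<\dots<h_L$, with $\sigma/(2d)<h_L\le\sigma/d$, such that each ratio $Q=h_{l+1}/h_l$ is a power of two with $Q^{2d}\le4^dr$. The ratio $2^{\lceil(\log_2r)/(2d)\rceil}$ is allowed and $\sqrt N\le r^4$, so we can take $L\le8d+1$. Let $\Gamma_l=\{0,h_l,\dots,dh_l\}$. The set $\Gamma$ is the union of these grids for both values of $r$.

By Newton's formula, $\phi$ is equivalent to an integral measure on $\Gamma_0$. We move it up through the grids. Write each mass arriving on $\Gamma_l$ as an integer multiple of $Q^{2d}/r$ plus a remainder in $[0,4^d]$. Leave the remainder in place, and transfer the rest to $\Gamma_{l+1}$ by Newton's formula.

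All masses stay in $r^{-1}\mathbb Z$, because $Q^{2d}\binom{i/Q}{j}$ is an integer for integers $i$ and $0\le j\le d$. To see this, note that the odd part of $j!$ divides $i(i-Q)\cdots(i-(j-1)Q)$, and that the power of two in $j!$ divides $Q^j$.

The remainders have total mass at most $C^d$. The measure arriving on $\Gamma_L$ thus has norm at most $\|\phi\|+C^d$. Its masses are its values on the Lagrange polynomials of $\Gamma_L$. In the variable $z/\sigma$, the absolute values of the coefficients of the $i$-th such polynomial sum to at most

$$\frac{(4d)^d}{i!\,(d-i)!}\le(8e)^d.$$

This gives the required bound. ∎

**Lemma 8.** *There is a positive measure $\omega\equiv\alpha\beta$ such that, at every point $z$ of its support,*

$$|z|\le2^{A/2}\sigma,\qquad\omega_z\ge1,\qquad z\omega_z\in\mathbb Z,\qquad N\omega_z/2\in\mathbb Z.$$

*Proof.* Let $f$ have degree at most $2d$. We first show that

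$$|f(z)|\le C^d\beta(|f|)\qquad(z\in\Gamma).\tag{20}$$

Put $h=\lfloor\sigma/(2d)\rfloor$. For an integer $0\le a<h$, interpolate $f$ at the points $z+a+jh$ with $0\le j\le2d$. The Lagrange coefficients at $z$ are at most $(2d+1)4^d$ in absolute value. Averaging over $a$ gives

$$|f(z)|\le C^dh^{-1}\sum_{0\le z'\le3\sigma}|f(z')|.$$

On this range, Stirling's formula gives $\beta_{z'}\ge C^{-d}N^{-1/2}$. Since $\sqrt N/h\le4\sqrt d$, (20) follows.

Let $\chi$ put the integer mass $\alpha^{3/4}$ on each point of $\Gamma$. For large $A$, (20) shows that $(\alpha\beta-\chi)(f)\ge0$ whenever $f$ is nonnegative on the support of $\beta$. By Farkas' lemma and Carathéodory's theorem, some positive measure $\omega'$ on at most $2d+1$ integers has the same moments as $\alpha\beta-\chi$ up to order $2d$. In particular,

$$\omega'(z^{2j})\le\alpha\beta(z^{2j})\le\alpha\sigma^{2j}\qquad(0\le j\le d).$$

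Split the masses into integer and fractional parts, $\omega'=\omega''+\phi$. The case $j=d$ shows that $\omega''$ is supported on $|z|\le2^{A/2}\sigma$. The Cauchy–Schwarz inequality gives $\|\phi\|\le\sqrt{(2d+1)\alpha}$.

The mean of $\binom{z+N/2}j$ under $\beta$ is $2^{-j}\binom Nj$, and $2^d$ divides $\alpha$. By Newton's formula, $\alpha\beta$ is therefore equivalent to an integral measure. Hence so is $\phi\equiv\alpha\beta-\chi-\omega''$.

Lemma 7 now gives $\phi\equiv\phi_q+\phi_{q+1}$. The masses of this sum have absolute value at most $C^d\sqrt\alpha\le\alpha^{3/4}-1$. Since $q(q+1)$ divides $N/2$, the measure

$$\omega=\omega''+\chi+\phi_q+\phi_{q+1}$$

has all the stated properties. ∎

### 4.2 A State That Every Low Order Model Stabilizes

*Proof of Theorem 3.* Group the neurons into $n=N/2$ pairs. For each $z$ in the support of $\omega$ we build a class of $N\omega_z$ patterns. This makes $\alpha N$ patterns in all. Note that $|z|/N\to0$ uniformly as $q\to\infty$.

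Number the patterns of a class by $j=0,1,\dots$. Pattern $j$ is *frozen* on the pairs $j|z|+1,\dots,(j+1)|z|$, taken modulo $n$, and there both its entries equal $\operatorname{sgn}z$. Each pair is frozen in exactly $2\omega_z|z|$ patterns of the class. It is free in the other $\omega_z(N-2|z|)$, which is an even number and at least $N/2$. Give the values $(+,-)$ to a uniformly random half of these, and $(-,+)$ to the other half. Do this independently for all pairs and all classes.

*The spurious state.* At $S=(1,\dots,1)$, each pattern of the class $z$ has $Nm_\mu/2=z$. Hence $S$ is not a memory. At every neuron, exactly a fraction $1/2+z/N$ of the class has the entry $+1$. For a polynomial $f$ of degree at most $d$, any flip therefore changes $\sum_\mu f(Nm_\mu/2)$ from $N\omega(f)$ to $N\omega(\tilde f)$, where

$$\tilde f(z)=\Big(\frac12+\frac zN\Big)f(z-1)+\Big(\frac12-\frac zN\Big)f(z+1).$$

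The map $f\mapsto\tilde f$ is the transition operator of the Ehrenfest urn. It does not raise degrees, and it has $\beta$ as its stationary law. Thus

$$\omega(\tilde f)=\alpha\beta(\tilde f)=\alpha\beta(f)=\omega(f).$$

No flip changes the first $d$ power sums. By Newton's identities, no flip changes any symmetric polynomial of degree at most $d$.

*Regularity.* Let $\zeta_i^\mu$ be the first entry of pattern $\mu$ on pair $i$ if that pair is free, and $0$ otherwise. The vectors $\zeta_i$ are independent and symmetric.

A random half can be chosen by taking a random perfect matching and then an independent sign for each edge. Given the matchings, and for a unit vector $a$, the variable $a\cdot\zeta_i$ is a weighted sum of independent signs with variance at most $2$. This gives the first two hypotheses of Lemma 6.

A class with $r$ free patterns on pair $i$ contributes at least $\sum a_\mu^2-(\sum a_\mu)^2/r$ to the variance of $a\cdot\zeta_i$, both sums being over those patterns. Each pattern is free on at least $0.9n$ pairs. Therefore

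$$\frac1n\sum_i\mathbb E(a\cdot\zeta_i)^2\ge0.9-\frac{2\|a\|_1^2}N,$$

which gives the last hypothesis. So (18) and (19) hold with $R=\alpha^3$, with probability tending to one.

The two vectors $\xi_j$ on pair $i$ differ by $2\zeta_i$. Hence $N^{-1}\sum_j|a\cdot\xi_j|\ge n^{-1}\sum_i|a\cdot\zeta_i|$, and (19) implies (17). This is (R3).

For any state, the free entries contribute a vector of the form in (18) to the overlaps. The frozen entries contribute at most $2|z|/N$ to each overlap. Thus

$$\sum_\mu m_\mu^2\le96(1+\alpha)+2^{A+3}d\alpha\le\alpha^3,$$

which is (R2).

Finally, for $\mu\ne\nu$, the overlap $m_\mu(\xi^\nu)$ differs from $n^{-1}\sum_i\zeta_i^\mu\zeta_i^\nu$ by at most $2\max|z|/N$. The summands are independent, lie in $[-1,1]$, and have means of absolute value at most $1/(n-1)$. Since $\log P\le\log N+Aq$, Hoeffding's inequality and a union bound give (R1) with probability tending to one.

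For $q\ge q_0$, some realization is therefore $\alpha^3$-regular. ∎

## 5. CONCLUSIONS

Mixed memory terms of finite order can remove all spurious states of a Hebbian network storing random patterns at any fixed load. The model (2) does this with an incremental learning rule that treats all patterns alike. Its order is $O(\log(2+\alpha))$, compared with $2P$ for the product energy. Every maximal sequence of flips that lower the energy ends exactly at a memory, and under the conditions of Theorem 1(c) it ends at the nearest one.

Three limits of these results should be kept in mind. First, the constants are large and have not been optimized, so Theorem 1 does not cover the fourth order model (1) itself. Second, all statements concern single flips at zero temperature. Third, the lower bound is a worst case statement about symmetric models. It uses specially constructed patterns, and its spurious state has the same energy as its neighbours.

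We expect that independent random patterns also require order $c\log\alpha$ in a symmetric model, but we have not proved this. The smallest order that suffices at moderate loads, and the effect of thermal noise on the model (2), also remain open.
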